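# Blackwell Suprema in Large Samples and the Robust Merging of Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent holds $m$ datasets of $n$ observations each. Given the state, each dataset is i.i.d. with a known full-support distribution on a finite set, but the dependence between datasets is unknown. With two states, one correlation structure, the Blackwell supremum, is the worst in every decision problem. With more states none need exist. We show that for any finite number of distinguishable states one does exist, up to a factor $1+\delta$ in the loss relative to full information and $O(\sqrt{n\log(2m/\delta)})$ observations. For $\delta<1/2$, the order $\sqrt n$ cannot be improved. One rule attains this guarantee in every decision problem: take the minimum of the normalized likelihoods, temper it slightly, and apply Bayes' rule. With three states and sources that each distinguish all states, the factor $1+\delta$ can be removed in large samples, at the cost of an arbitrarily small fraction of the data. With four or more states, no fixed multiple of the data suffices in general. For arbitrary finite experiments on $d$ states with likelihood ratios at most $\Lambda$, the best factor is $(\log\Lambda)^{d-2+o(1)}$.

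## 1 Introduction

A health agency receives large datasets from several hospital registries and wants to know which of several pathogens is behind an outbreak. It understands each registry, but does not know how far they share patients or laboratories. Multiplying the likelihoods may count the same evidence twice. Keeping one registry may discard the only evidence that separates two of the pathogens. Moreover, the agency's summary will be read by people with very different priors and stakes. Is there one way of merging the data that serves all of them?

De Oliveira, Ishii and Lin [2021] solve the robust merging problem for two states. Their solution rests on the Blackwell supremum, a correlation structure that is the worst in all decision problems at once. With three or more states this object need not exist, and the worst correlation depends on the decision problem.

This paper recovers the supremum for large datasets. We assume finitely many states, any two of which are distinguished by some source, and finite signal sets with full support. Performance is measured by the loss relative to knowing the state.

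Our main result, Theorem 1, constructs one correlation structure and one merging rule. In every decision problem, the structure is the worst and the rule is the best, up to a factor $1+\delta$ and on the order of $\sqrt n$ observations. The rule judges each state by the dataset that contradicts it most strongly. The bound holds in finite samples and is uniform over priors, payoffs and action sets, as a Blackwell comparison requires. Its rate is sharp.

We then determine which sources matter. In the sense of Theorem 1, a collection of sources is summarized by one concave function on the simplex, the concave envelope of its members' Chernoff transforms (Theorem 2). In a fixed decision problem with enough data, a source can be dropped at exactly no cost unless it is best for some set of states (Theorem 3).

Finally, we ask whether the factor $1+\delta$ is needed. Blackwell suprema always exist only when there are two states. In large samples, for sources that each distinguish all states, this boundary moves to three states and no further (Theorem 4). For experiments with no product structure, we find the order of the best possible factor (Theorem 5).

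## 2 Related Literature

The model is that of de Oliveira, Ishii and Lin [2021]. Their Theorem 4 treats large datasets with two states, building on Moscarini and Smith [2002]. Their revised paper [2026] handles many states one decision problem at a time. It concavifies the best-source value over payoffs at finitely many extremal beliefs, and bounds the number of useful sources by the number of nondegenerate such beliefs. We use their reduction to extremal beliefs in Theorem 3. Our other theorems concern all decision problems simultaneously.

Bertschinger and Rauh [2014] show that the Blackwell order is a lattice for two states and not for more. Cheng and Börgers [2026] study least informative joint distributions with two states. Other approaches to robust aggregation include Arieli, Babichenko and Smorodinsky [2018], Levy and Razin [2022], and Arieli, Babichenko, Talgam-Cohen and Zabarnyi [2023].

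Mu, Pomatto, Strack and Tamuz [2021] compare two-state experiments in large samples through Rényi divergences. Farooq, Fritz, Haapasalo and Tomamichel [2024] and Verhagen, Tomamichel and Haapasalo [2024] treat many states. These papers compare one i.i.d. experiment with another. Here the comparison must hold for every coupling of several datasets, and a coupling need not be i.i.d.

Our rule has familiar ingredients. The normalized likelihood is the test statistic of Hoeffding [1965]. Taking a minimum recalls the Bonferroni correction and the conjunction rule of possibility theory [Dubois and Prade, 1988]. Inequality (5) below is of the kind used by Grünwald [2023] for e-posteriors. The index of a set of states in Theorem 3 is the error exponent for excluding a state, found by Mishra, Nussbaum and Wilde [2024].

## 3 Model

The state space $\Theta$ has $d\ge2$ elements. A decision problem consists of a finite action set $A$ and a prior-weighted utility $u(\theta,a)$. Define

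$$\ell(\theta,a)=\max_{a'}u(\theta,a')-u(\theta,a),\qquad \psi(x)=\min_a\sum_\theta x_\theta\,\ell(\theta,a)\quad(x\in\mathbb R_+^\Theta).$$

The function $\psi$ is nondecreasing, concave, homogeneous of degree one, and zero on the coordinate axes. Conversely, every minimum of finitely many nonnegative linear functions that vanishes on the axes comes from a decision problem.

An experiment is a map $P:\Theta\to\Delta(Y)$ with $Y$ finite. We write $P_\theta=P(\cdot|\theta)$. Its loss is

$$L(P)=\sum_y\psi\big(P(y|\cdot)\big).$$

By Blackwell's theorem [1953], $Q$ is a garbling of $P$ if and only if $L(P)\le L(Q)$ in every decision problem. We then say that $P$ *dominates* $Q$.

For a collection of sources $\mathbf P=(P_1,\dots,P_m)$, let $\mathcal J(\mathbf P)$ be the set of experiments on $Y_1\times\dots\times Y_m$ that have these marginals in every state. A strategy $\sigma$ maps signal profiles to mixed actions, and $\bar L(\sigma)$ denotes its largest loss over $\mathcal J(\mathbf P)$. The **robust loss** is

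$$L(\mathbf P)=\min_\sigma\bar L(\sigma)=\max_{R\in\mathcal J(\mathbf P)}L(R),$$

where the second equality is the minimax theorem. It equals the full-information payoff minus the maxmin value.

### 3.1 Datasets

Let $P^n$ denote $n$ conditionally independent draws from $P$, and let $\mathbf P^n=(P_1^n,\dots,P_m^n)$. An element of $\mathcal J(\mathbf P^n)$ may couple the datasets in any way.

**Definition 1.** *A collection is $\kappa$-regular if every probability $P_j(y|\theta)$ is at least $\kappa$ and, for any $\theta\ne\theta'$, some source has $\|P_{j\theta}-P_{j\theta'}\|_1\ge\kappa$. It is regular if this holds for some $\kappa>0$.*

The *type* of a sample is its empirical distribution. There are at most $(n+1)^{|Y|}$ types of samples of size $n$, and each type $q$ satisfies [Csiszár and Körner, 2011, Chapter 2]

$$(n+1)^{-|Y|}e^{-n\,\mathrm{KL}(q\|P_\theta)}\le P^n(\text{type}=q\,|\,\theta)\le e^{-n\,\mathrm{KL}(q\|P_\theta)}.\tag{1}$$

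For a profile of distributions $q=(q_1,\dots,q_m)$, let

$$I_\theta(q)=\max_j\mathrm{KL}(q_j\|P_{j\theta}),\qquad D_{\theta\theta'}=\max_j\mathrm{KL}(P_{j\theta}\|P_{j\theta'}).$$

We also view $I_\theta$ as a function of the data, through their types. Finally, define

$$U(P)=\{w\in\mathbb R^\Theta:\text{some }q\in\Delta(Y)\text{ has }\mathrm{KL}(q\|P_\theta)\le w_\theta\text{ for all }\theta\},$$

and $U(\mathbf P)=\bigcap_jU(P_j)$. These sets are closed, convex and upward closed. Every vector $I(q)=(I_\theta(q))_\theta$ lies in $U(\mathbf P)$.

## 4 Nature's Problem

Nature hurts the agent by making several states produce the same data. The next definition records how much probability can be pooled in this way.

**Definition 2.** *A finite family $(x^z)$ of vectors in $\mathbb R_+^\Theta$ fits an experiment $P$ if there are $g_z\in\Delta(Y)$ with*

$$\sum_zx^z_\theta\,g_z(y)\le P(y|\theta)\quad\text{for all }\theta,y.$$

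A family still fits after its vectors are decreased or split into summands, or after proportional vectors are merged. If several families fit $P$ and we scale them by weights summing to at most one, their union fits $P$.

**Lemma 1.** *Every experiment that dominates all the $P_j$ dominates an element of $\mathcal J(\mathbf P)$. If $(x^z)$ fits every $P_j$, some $Q\in\mathcal J(\mathbf P)$ has $L(Q)\ge\sum_z\psi(x^z)$ in every decision problem. The largest such sum is $L(\mathbf P)$.*

*Proof.* For the first claim, apply the $m$ garblings independently, as in Lemma 3 of de Oliveira, Ishii and Lin [2021].

For the second, form the experiment that sends $z$ with probability $x^z_\theta$ and otherwise reveals the state. Its loss is $\sum_z\psi(x^z)$. It dominates $P_j$: send $z$ to $g_z$, and send a revealed state $\theta$ to the normalized remainder of $P_{j\theta}$. Now use the first claim.

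For the third, the vectors $R(\mathbf y|\cdot)$ of any $R\in\mathcal J(\mathbf P)$ fit $P_j$, with $g_{\mathbf y}$ the point mass at $y_j$. □

Points of $U(P)$ give vectors that fit a dataset.

**Lemma 2.** *There is $c_1=c_1(d,\kappa)$ with the following property. If all probabilities of $P$ are at least $\kappa$ and $w\in U(P)$, then the single vector*

$$v_\theta=\tfrac12\exp\big(-tw_\theta-c_1\sqrt{tw_\theta}\big)$$

*fits $P^t$.*

*Proof.* Take $q$ with $\mathrm{KL}(q\|P_\theta)\le w_\theta$ for all $\theta$. The ratio of $x\log^2x$ to $x\log x-x+1$ is bounded on $[0,1/\kappa]$, say by $c$. Under $q^t$, the variable $\log(q^t/P^t_\theta)$ therefore has mean at most $tw_\theta$ and variance at most $ctw_\theta$. Let $c_1=\sqrt{2dc}$. By Chebyshev's inequality, with probability at least $1/2$ it is at most $tw_\theta+c_1\sqrt{tw_\theta}$ for every $\theta$. Let $g$ be $q^t$ conditioned on this event. Then $v_\theta g\le P^t_\theta$. □

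## 5 The Minimum Rule

Divide the likelihood of each dataset $y_j$ by the highest likelihood that any i.i.d. law would give it. The minimum of these ratios over sources is

$$\min_j\frac{P_j^n(y_j|\theta)}{\max_{p\in\Delta(Y_j)}p^n(y_j)}=e^{-nI_\theta}.$$

**Definition 3.** *The minimum rule with discount $k$, written $\sigma_k$, treats $\lambda_\theta=e^{-(n-k)I_\theta}$ as the likelihood of state $\theta$. As a function of the types, it chooses an action that maximizes $\sum_\theta\lambda_\theta u(\theta,a)$.*

**Example 1.** Let $\Theta=\{0,1,2\}$ and let $p\ne p'$ have full support. Source 1 has distributions $(p,p',p)$ in the three states, and source 2 has $(p,p,p')$. Neither source identifies the state. Under any correlation, however, each false state is contradicted by one of the two datasets, so the minimum rule learns the state. Adding an exact copy of a dataset leaves $\lambda$ unchanged.

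A short calculation shows why the minimum is the right operation.

**Proposition 1.** *Let $N=\sum_j|Y_j|$. In every decision problem, $\bar L(\sigma_0)\le(n+1)^{2N}L(\mathbf P^n)$.*

*Proof.* By (1), a profile of types $q$ has probability at most $\lambda_\theta(q)$ under any correlation. So $\bar L(\sigma_0)\le\sum_q\psi(\lambda(q))$, a sum of at most $(n+1)^N$ terms. Again by (1), the vector $(n+1)^{-N}\lambda(q)$ fits $P_j^n$, with $g$ uniform on the samples of type $q_j$. By Lemma 1, each term is at most $(n+1)^NL(\mathbf P^n)$. □

This bound says little when the stakes are so uneven that even typical data leave the decision open. Our main result covers those problems too.

**Theorem 1.** *There is $K=K(d,\kappa)$ with the following property. Let $\mathbf P$ be a $\kappa$-regular collection of $m$ sources, let $\delta\in(0,1)$, and put*

$$k=\Big\lceil K\sqrt{n\log(2m/\delta)}\Big\rceil,\qquad t=n-2k.$$

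*If $t\ge1$, there is $Q\in\mathcal J(\mathbf P^t)$ such that, in every decision problem,*

$$L(\mathbf P^n)\ \le\ \bar L(\sigma_k)\ \le\ (1+\delta)L(Q)\ \le\ (1+\delta)L(\mathbf P^t).$$

The experiment $Q$ is an approximate Blackwell supremum. It dominates every $P_j^t$. In turn, any experiment that dominates every $P_j^n$ dominates $Q$, once it is modified to reveal the state with probability $\delta/(1+\delta)$. The number of sources enters only through $\log m$, and $\delta$ can be exponentially small when $k$ is a small fraction of $n$.

Theorem 1 follows from Lemma 1 and the next lemma.

**Lemma 3.** *Under the hypotheses of Theorem 1, there is a family $(x^z)$ such that:*

1. *in every decision problem, $\bar L(\sigma_k)\le\sum_z\psi(x^z)$;*
2. *the family $(x^z/(1+\delta))$ fits $P^t$ whenever all probabilities of $P$ are at least $\kappa$ and $U(P)\supseteq U(\mathbf P)$.*

*Proof.* See Appendix A.1. □

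The family has one large vector for each state, which covers the data that are typical in that state. The extra $2k$ observations make all the remaining vectors small enough to share a fraction of order $\delta$ of the probability. Nature then does not have to choose among decision problems.

The rate $\sqrt n$ cannot be improved.

**Proposition 2.** *In Example 1, let $t=n-o(\sqrt n)$. For every $Q\in\mathcal J(\mathbf P^t)$, some decision problem has $L(\mathbf P^n)\ge(3/2-o(1))L(Q)$ and $L(\mathbf P^n)>0$.*

*Proof.* Let $c=e^{t\,\mathrm{KL}(p\|p')}$ and consider

$$\psi_1(x)=\min\{x_0,cx_1,cx_2\},\qquad\psi_2(x)=\min\{x_0,cx_1+cx_2\}.$$

We have $\psi_1+\psi_2\le\min\{x_0,2cx_1\}+\min\{x_0,2cx_2\}$. Since $Q$ dominates both datasets, its two losses sum to at most $2\sum_y\min\{p^t(y),2c\,p'^t(y)\}$. By the central limit theorem, this tends to $1$.

Let $F=\{y:p^n(y)\le c\,p'^n(y)\}$ and $\pi=\min\{p^n(F),p^n(F^c)\}$. The central limit theorem gives $\pi\to1/2$. The vector $\pi(1,1/c,1/c)$ fits both $P_j^n$, with $g=p^n(\cdot|F)$. The pair $\pi(1,1/c,0)$, $\pi(1,0,1/c)$ also fits both. For source 1, use $p^n(\cdot|F)$ and $p^n(\cdot|F^c)$ respectively, and for source 2 exchange them. The two robust losses are thus at least $\pi$ and $2\pi$, and $3\pi\to3/2$. □

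## 6 Which Sources Matter

### 6.1 All decision problems

With two states, the supremum is obtained by taking a convex hull of the sources' feasible sets. There is a similar description for many states. Define the **Chernoff transform**

$$C_P(\alpha)=-\log\sum_y\prod_\theta P(y|\theta)^{\alpha_\theta},\qquad\alpha\in\Delta(\Theta).$$

Let $C_{\mathbf P}$ be the concave envelope of $\max_jC_{P_j}$, that is, the infimum of the affine functions above it.

**Theorem 2.** *For regular collections $\mathbf P$ and $\mathbf Q$, the following are equivalent.*

1. *$C_{\mathbf P}\ge C_{\mathbf Q}$.*
2. *For each $\delta\in(0,1)$ there is $K'$ such that $L(\mathbf P^n)\le(1+\delta)L(\mathbf Q^t)$ in every decision problem whenever $1\le t\le n-K'\sqrt n$.*
3. *There are $n(t)=t+o(t)$ and $c(t)=e^{o(t)}$ such that, for large $t$, $L(\mathbf P^{n(t)})\le c(t)L(\mathbf Q^t)$ in every decision problem.*

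*Proof.* We have $C_P(\alpha)=\min_q\sum_\theta\alpha_\theta\mathrm{KL}(q\|P_\theta)$, with the minimum at $q\propto\prod_\theta P_\theta^{\alpha_\theta}$. By separation,

$$U(\mathbf P)=\{w:\alpha\cdot w\ge\max_jC_{P_j}(\alpha)\text{ for all }\alpha\}.$$

So statement 1 is equivalent to $U(\mathbf P)\subseteq U(\mathbf Q)$. Given this inclusion, statement 2 follows from Lemmas 1 and 3, since $L(\mathbf Q^t)$ is nonincreasing in $t$. Statement 2 implies statement 3.

If the inclusion fails, there are $w\in U(\mathbf P)$, a source $Q_i$ and $\alpha$ with $\alpha\cdot w<C_{Q_i}(\alpha)$. Take $\psi(x)=\min_\theta e^{tw_\theta}x_\theta$. Lemmas 1 and 2 give $L(\mathbf P^{n(t)})\ge e^{-o(t)}$. Bounding the minimum by a geometric mean gives

$$L(\mathbf Q^t)\le L(Q_i^t)\le e^{t(\alpha\cdot w-C_{Q_i}(\alpha))}.$$

So statement 3 fails. □

Consider adding a full-support source $P$ to $\mathbf P$. If $C_P\le C_{\mathbf P}$, it is never worth more than $O(\sqrt n)$ observations and a factor $1+\delta$. Otherwise it lowers the robust loss by an exponential factor along some sequence of decision problems.

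### 6.2 A fixed decision problem

For $S\subseteq\Theta$ with $|S|\ge2$, let $C_j(S)=\max_{\alpha\in\Delta(S)}C_{P_j}(\alpha)$. Let $J$ be the set of sources that maximize $C_j(S)$ for at least one such $S$.

**Theorem 3.** *Let $\mathbf P$ be regular. In each decision problem, for all large $t$,*

$$L(\mathbf P^t)=L\big((P_j^t)_{j\in J}\big).$$

*If $m\ge2$ and $j$ is the unique maximizer for some $S$, there is a decision problem in which dropping $j$ raises the robust loss for all large $t$.*

With two states, this recovers Theorem 4 of de Oliveira, Ishii and Lin [2021] for regular collections.

*Proof.* Fix $v\ge0$ with support $S$. We claim that the largest $c$ for which $cv$ fits $P_j^t$ is

$$e^{-tC_j(S)+o(t)}.\tag{2}$$

For the upper bound, take the $\alpha$-weighted geometric mean of the inequalities $cv_\theta g(y)\le P_j^t(y|\theta)$ and sum over $y$. For the lower bound, the minimax theorem gives $C_j(S)=\min_q\max_{\theta\in S}\mathrm{KL}(q\|P_{j\theta})$, and Lemma 2 applies.

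The orthant is a finite union of polyhedral cones on which $\psi$ is linear. Let $v^1,\dots,v^N$ generate their extreme rays, other than the axes. Take an optimal family for the sources in $J$. Split its vectors along extreme rays, discard the parts on the axes, and merge proportional vectors. The resulting family $(c_iv^i)$ fits the sources in $J$ and has the same loss.

Apply (2) to the support of each $v^i$. For large $t$, the vector $Nc_iv^i$ fits every $P_j^t$ with $j\notin J$. So the family fits all sources, which proves the equality.

For the last claim, take $\psi(x)=\min_{\theta\in S}x_\theta$. By (2) and the geometric mean bound, the robust loss is $\exp(-t\max_iC_i(S)+o(t))$. Dropping $j$ lowers this maximum. □

## 7 Extensions and Discussions

### 7.1 Exact dominance

Can the factor $1+\delta$ be removed by giving up more data? The answer depends on the number of states. Call a source *identifying* if it has full support and a different distribution in each state.

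**Theorem 4.**

1. *Let $d=3$, let every source be identifying, and let $\varepsilon>0$. For all large $t$ there is $Q\in\mathcal J(\mathbf P^t)$ that is dominated by every element of $\mathcal J(\mathbf P^{\lceil(1+\varepsilon)t\rceil})$.*
2. *Let $d\ge4$ and let $M$ be a positive integer. There are two identifying binary sources such that, for every $t\ge3$, no element of $\mathcal J(\mathbf P^t)$ is dominated by every element of $\mathcal J(\mathbf P^{Mt})$.*

*Proof.* See Appendices A.2 and A.3. □

Exact dominance must also account for rare data that favor a state overwhelmingly. When one source produces such evidence against one rival state, Nature wants the other sources to say little against the remaining rivals. With three states only one rival remains, so her choice is forced. With four she must decide which rival to protect, and the best choice depends on the decision problem.

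### 7.2 Arbitrary experiments

Without repeated observations there is no sample size to give up, and only the factor remains.

**Theorem 5.** *There are constants $K_d,c_d>0$ with the following properties.*

1. *If $P_j(y|\theta)\le\Lambda P_j(y|\theta')$ for all $j,y,\theta,\theta'$, then some $Q\in\mathcal J(\mathbf P)$ has $L(\mathbf P)\le K_d(1+\log\Lambda)^{d-2}L(Q)$ in every decision problem.*
2. *For $d\ge3$ and large $\Lambda$, there are two such sources for which no factor below $c_d(\log\Lambda/\log\log\Lambda)^{d-2}$ is possible.*

*Proof.* See Appendix A.4. □

The upper bound does not depend on the number of sources or signals. The lower bound shows that, already with three states, no constant factor works for all experiments.

## A Appendix

### A.1 Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $d$ and $\kappa$. For every profile $q$ we have $I_\theta(q)\le\log(1/\kappa)$ and, for $\theta'\ne\theta$,

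$$I_\theta(q)+I_{\theta'}(q)\ge\kappa^2/4,\qquad|I_{\theta'}(q)-D_{\theta\theta'}|=O\big(\sqrt{I_\theta(q)}\big).\tag{3}$$

The first bound follows from Pinsker's inequality and regularity, and it implies $D_{\theta\theta'}\ge\kappa^2/4$. The second follows from Pinsker's inequality and the identity

$$\mathrm{KL}(q_j\|P_{j\theta'})-\mathrm{KL}(P_{j\theta}\|P_{j\theta'})=\mathrm{KL}(q_j\|P_{j\theta})+\sum_y(q_j-P_{j\theta})(y)\log\frac{P_{j\theta}(y)}{P_{j\theta'}(y)}.$$

Let $b=B\sqrt{\log(2m/\delta)}$. We take $B$ large, and then $K/B$ large, both in terms of $d$ and $\kappa$. Thus $k\ge(K/B)b\sqrt n$, and $n>2k$ gives $b\le\sqrt n$.

Put $r_\theta=\sqrt{nI_\theta}$, so that $r_\theta=O(\sqrt n)$. We use the following bound of Agrawal [2020]. If $\hat p$ is the type of $n$ draws from a distribution $p$ on $a\ge2$ letters, then for $s>a-1$,

$$\Pr\big[n\,\mathrm{KL}(\hat p\|p)\ge s\big]\le e^{-s}\Big(\frac{es}{a-1}\Big)^{a-1}.$$

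Since $|Y_j|\le1/\kappa$, a union bound gives, for every $R\in\mathcal J(\mathbf P^n)$ and $r\ge b$,

$$R(r_\theta\ge r\,|\,\theta)\le m(er^2)^{1/\kappa}e^{-r^2}\le e^{-r^2+br}.\tag{4}$$

**The family.** For each $\theta$, partition the data into cells. The *central* cell is $\{r_\theta<4b\}$. The *outer* cells divide the rest according to the vector $(\lfloor r_{\theta'}\rfloor)_{\theta'\in\Theta}$. To a nonempty cell $\Gamma$ of this partition assign the vector

$$x_{\theta'}=\Big(\max_{R\in\mathcal J(\mathbf P^n)}R(\Gamma|\theta)\Big)\max_\Gamma\frac{\lambda_{\theta'}}{\lambda_\theta}\qquad(\theta'\in\Theta).$$

Losses are nonnegative, so the action $a$ chosen by $\sigma_k$ satisfies

$$\ell(\theta,a)\le\psi(\lambda)/\lambda_\theta=\psi(\lambda/\lambda_\theta).\tag{5}$$

The loss incurred on $\Gamma$ in state $\theta$ is therefore at most $\psi(x)$. Summing over states and cells proves part 1. Now fix $P$ as in part 2.

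**Outer cells.** Pick a profile of types $q$ in the cell, and write $r=r_\theta(q)\ge4b$. By (4) at $r-1$,

$$\log x_\theta\le-r^2+2br.$$

Each $nI_{\theta'}$ varies by $O(\sqrt n)$ on the cell. Hence, for $\theta'\ne\theta$, (3) gives

$$\begin{aligned}\log x_{\theta'}&\le-nI_\theta(q)+(n-k)\big(I_\theta(q)-I_{\theta'}(q)\big)+O(b\sqrt n)\\&\le-tI_{\theta'}(q)-k\kappa^2/4+O(b\sqrt n).\end{aligned}$$

Let $\mu=4b/r$, $q'_j=(1-\mu)q_j+\mu P_{j\theta}$, and $w=I(q')\in U(P)$. By convexity and (3),

$$tw_\theta\le r^2-4br,\qquad w_{\theta'}\le I_{\theta'}(q)+\mu\big(D_{\theta\theta'}-I_{\theta'}(q)\big)\le I_{\theta'}(q)+O(b/\sqrt n).$$

For $b\ge c_1+1$, Lemma 2 yields a vector $v$ that fits $P^t$, with

$$\log v_\theta\ge-r^2+3br,\qquad\log v_{\theta'}\ge-tI_{\theta'}(q)-O(b\sqrt n).$$

As $K/B$ is large, $x\le e^{-br}v$.

By (3), $|r_{\theta'}-\sqrt{nD_{\theta\theta'}}|=O(r_\theta)$. So only $O(i^{d-1})$ cells have $\lfloor r_\theta\rfloor=i$. The weights $e^{-br}$ of all outer cells, over all states, thus sum to at most

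$$\sum_{i\ge4b-1}O(i^{d-1})e^{-bi}\le\delta/3.$$

Together these cells use at most $(\delta/3)P^t_\theta$ in each state $\theta$.

**Central cells.** Here $x_\theta\le1$. For $\theta'\ne\theta$, (3) gives

$$\log x_{\theta'}\le16b^2-(n-k)D_{\theta\theta'}+O(b\sqrt n)\le-tD_{\theta\theta'}-k\kappa^2/4+O(b\sqrt n).$$

The vector $(D_{\theta\theta'})_{\theta'}$ lies in $U(P)$ and its $\theta$-coordinate is zero. Hence $\mathrm{KL}(P_\theta\|P_{\theta'})\le D_{\theta\theta'}$. By Hoeffding's inequality, the event

$$\log(P^t_\theta/P^t_{\theta'})\le tD_{\theta\theta'}+b\sqrt n\quad\text{for all }\theta'\ne\theta$$

has $P_\theta^t$-probability at least $1-de^{-b^2/(2\log^2\kappa)}\ge1-\delta/4$. Let $g$ be $P^t_\theta$ conditioned on this event. Then

$$x_\theta g\le(1+\delta/3)P^t_\theta,\qquad x_{\theta'}g\le2e^{-b\sqrt n}P^t_{\theta'}\le\frac{\delta}{3d}P^t_{\theta'}.$$

In each state $\theta$, the whole family therefore uses at most $(1+\delta)P^t_\theta$. □

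### A.2 Proof of Theorem 4, part 1

Let $\Theta=\{0,1,2\}$, $n=\lceil(1+\varepsilon)t\rceil$ and $U=U(\mathbf P)$. Define

$$s_j(q)=\big(\mathrm{KL}(q\|P_{j\theta})\big)_\theta,\qquad Z_j=\{s_j(q)+c\mathbf 1:q\in\Delta(Y_j),\ c\ge0\},\qquad Z=\bigcup_jZ_j.$$

Each $Z_j$ is convex, because $s_j(q)$ is a linear function of $q$ minus the entropy of $q$ times $\mathbf 1$. Also $U(P_j)=Z_j+\mathbb R^3_+$. For $\tau\ge0$, let

$$h_{\theta\theta'}(\tau)=\max_j\min\{z_{\theta'}:z\in Z_j,\ z_\theta\le\tau\}.$$

This function is nonincreasing, convex and lower semicontinuous, hence continuous. It equals $D_{\theta\theta'}>0$ at $0$ and vanishes for large $\tau$.

Say that $z\in Z$ *certifies $w$ for $\theta$* if $z_\theta\le w_\theta$ and

$$\max\{z_{\theta'},h_{\theta\theta'}(z_\theta)\}-z_\theta\ge w_{\theta'}-w_\theta\quad\text{for both }\theta'\ne\theta.$$

If $s_j(q)+c\mathbf 1$ is a certificate, so is $s_j(q)$. Let $W$ be the set of points of $U$ that have a certificate for each state. The next lemma is where three states are essential.

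**Lemma 4.** *(a) For $z\in Z$ and $\theta\in\Theta$, some $w\in W$ has $w\ge z$ and $w_\theta=z_\theta$. (b) Every minimal point of $U$ lies in $W$.*

*Proof.* (a) Take $\theta=0$ and $\tau=z_0$. Write $S_j=\{p\in Z_j:p_0\le\tau\}$, a compact convex set, and $h_i=h_{0i}(\tau)$. Replace $z$ by a point of $\bigcup_jS_j$ above it with the largest coordinate sum. Then every $p\in\bigcup_jS_j$ satisfies

$$p_1>z_1\Rightarrow p_2<z_2,\qquad p_2>z_2\Rightarrow p_1<z_1,\tag{6}$$

since otherwise $p+(\tau-p_0)\mathbf 1$ would have a larger sum. Let

$$w=(\tau,\ \max\{z_1,h_1\},\ \max\{z_2,h_2\}).$$

We claim that each $S_j$ has a point below $w$. This is clear if it has a point below $z$. If not, (6) places its projection on coordinates $1,2$ in two disjoint open quadrants around $(z_1,z_2)$. By connectedness it lies in one of them, say $p_1<z_1$, $p_2>z_2$. The point of $S_j$ that minimizes $p_2$ is then below $w$. So $w\in U$.

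The point $z$ certifies $w$ for state $0$. If $h_2\le z_2$, it also certifies $w$ for state $1$, because it agrees with $w$ in coordinates $0$ and $2$. If $h_2>z_2$, take a minimizer $p$ in the definition of $h_2$. Then $p_2=w_2>0$. Also $p_0=\tau$, since otherwise a small move toward $s_j(P_{j2})$ would lower $p_2$ within the same $S_j$. By (6), $p_1<w_1$. So $p$ certifies $w$ for state $1$. State $2$ is symmetric.

(b) Let $w$ be minimal. By symmetry it suffices to find a certificate for state $0$. Use the notation above with $\tau=w_0$. Any $p\in\bigcup_jS_j$ with $p_1\ge w_1$ and $p_2\ge w_2$ is a certificate, so suppose there is none.

Since $w_1$ cannot be lowered, there is $j$ such that every point of $S_j$ below $w$ has $p_1=w_1$. Such a point exists, and it has $p_2<w_2$. By convexity it minimizes $p_1$ over $S_j$, so $h_1\ge w_1$. Likewise $h_2\ge w_2$. Any $z\in Z$ with $z_0=\tau$ is then a certificate. □

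Certificates give tests that work under every correlation.

**Lemma 5.** *There are $\beta,\gamma>0$ such that the events $X_\theta=\{I_\theta\le\beta\}$ are disjoint and the following holds for large $t$. For all $w\in W$ and $\theta$ there is an event $E$ such that, for every $R\in\mathcal J(\mathbf P^n)$,*

$$\frac{R(E|\theta')}{R(E|\theta)}\le e^{-t(w_{\theta'}-w_\theta+\gamma)}\quad(\theta'\ne\theta),$$

*and either $E=X_\theta$ or $R(E|\theta)\ge e^{-t(w_\theta-\gamma)}$.*

*Proof.* All $o(t)$ terms are uniform. By (1), $R(I_\theta\ge c\,|\,\theta)\le e^{-nc+o(t)}$. In particular, $R(X_\theta|\theta)\to1$. By (3), the $X_\theta$ are disjoint for small $\beta$. Let $z=s_j(q)$ certify $w$ for $\theta$, and put $\tau=z_\theta$.

Suppose $w_\theta\le\beta$. By (3), $w_{\theta'}-w_\theta\le D_{\theta\theta'}+O(\sqrt\beta)$, while $I_{\theta'}\ge D_{\theta\theta'}-O(\sqrt\beta)$ on $X_\theta$. As $n\ge(1+\varepsilon)t$, the event $E=X_\theta$ works for small $\beta$ and $\gamma$. Fix such a $\beta$.

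Suppose $w_\theta>\beta$. Fix a small $\varepsilon'>0$, and then a small $\rho>0$. Let $\mu=(1-\varepsilon')t/n$, and let $q'$ be a type of size $n$ nearest to $(1-\mu)P_{j\theta}+\mu q$. Put

$$E=\{\text{source }j\text{ has type }q',\ I_\theta\le\tau+\rho\}.$$

By convexity and (1), the type $q'$ has probability $\pi\ge e^{-(1-\varepsilon')t\tau-o(t)}$ in state $\theta$. This is exponentially larger than the probability that $I_\theta>\tau+\rho$. So

$$R(E|\theta)\ge\pi/2\ge e^{-t(w_\theta-\varepsilon'\beta)-o(t)}.$$

We bound $t^{-1}\log\big(R(E|\theta)/R(E|\theta')\big)$ from below in two ways, up to $o(1)$. The likelihood ratio of the type $q'$ gives

$$(1-\varepsilon')(z_{\theta'}-\tau)+\varepsilon\,\mathrm{KL}(P_{j\theta}\|P_{j\theta'}).$$

For small $\varepsilon'$ this exceeds $z_{\theta'}-\tau$ by a positive constant, because source $j$ is identifying. Next, $I_{\theta'}\ge h_{\theta\theta'}(\tau+\rho)$ on $E$, which gives

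$$(1+\varepsilon)h_{\theta\theta'}(\tau+\rho)-(1-\varepsilon')\tau.$$

For small $\rho$ this exceeds $h_{\theta\theta'}(\tau)-\tau$ by a positive constant, because $h_{\theta\theta'}$ is uniformly continuous and $\varepsilon h_{\theta\theta'}(\tau)+\varepsilon'\tau$ is bounded away from zero. The definition of a certificate now gives the claim for small $\gamma$. □

We next build the candidate supremum.

**Lemma 6.** *Fix $\eta>0$. For large $t$ there is an experiment $Q$ that dominates every $P_j^t$ and has polynomially many signals. Each signal $z$ has a label $w\in W$ with*

$$e^{-t(w_\theta+2\eta)}\le Q(z|\theta)\le2e^{-tw_\theta}\quad\text{for all }\theta.$$

*Each profile $q$ of types of size $n$ has its own signal $f(q)$, whose label is at most $I(q)$.*

*Proof.* A signal with label $w$ will also carry types $q_1,\dots,q_m$ of size $t$, with $s_i(q_i)\le w+\eta\mathbf 1$ for all $i$. By uniform continuity, the choices below satisfy this requirement for a small $\mu>0$ and large $t$. There are three kinds of signals.

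1. For each profile $q$ of types of size $n$, create $f(q)$. Its label is a minimal point $w$ of $U$ below $I(q)$, which lies in $W$ by Lemma 4(b). Its types approximate distributions $p_i$ with $s_i(p_i)\le w$.

2. For each $\theta$, $j$ and type $q$ of size $t$ with $\tau=s_j(q)_\theta>\mu$, create a signal $(\theta,j,q)$. Its label $w\ge s_j(q)$, with $w_\theta=\tau$, comes from Lemma 4(a). Put $q_j=q$. For $i\ne j$, take $p_i$ with $s_i(p_i)\le w$ and let $q_i$ approximate $(1-\mu)p_i+\mu P_{i\theta}$. Then $s_i(q_i)_\theta\le\tau-\mu^2/2$.

3. For each $\theta$ and each profile of types of size $t$ with $I_\theta\le\mu$, create a signal carrying that profile. Its label is $(D_{\theta\theta'})_{\theta'}$, a minimal point of $U$.

Fix a state $\theta$. First give every signal the mass $e^{-t(w_\theta+2\eta)}$. Then visit the signals $(\theta,j,q)$ in decreasing order of $\tau$. To each, add the mass that type $q$ of source $j$ still lacks relative to its probability under $P^t_{j\theta}$. This amount is at most $e^{-t\tau}$.

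Apart from its own addition, a type $q$ of source $i$ receives at most

$$\mathrm{poly}(t)\,\big(e^{-t\eta}+e^{-t\mu^2/2}\big)\,e^{-ts_i(q)_\theta}.$$

By (1), this is less than its probability. So no addition is negative and no type is overfilled. The order of the visits ensures that a filled type receives nothing later.

The remaining deficits lie on types with $s_i(q)_\theta\le\mu$, and their total is the same for all sources. Couple them independently, using the signals of the third kind for $\theta$.

The stated bounds on $Q(z|\theta)$ hold by construction. Each source's type has the correct distribution, and the type is a sufficient statistic. So $Q$ dominates every $P_j^t$. □

The last lemma turns inequalities into an exact garbling.

**Lemma 7.** *Let $R$ and $Q$ be experiments on three states, with $Q$ of full support. Let $X_\theta$ be disjoint events with $R(X_\theta|\theta)\ge0.9$, and let $f$ map the other signals of $R$ to signals of $Q$. Suppose there are events $E_{z\theta}$ such that, for all $z$ and $\theta'\ne\theta$,*

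$$R(f^{-1}(z)|\theta)\le\tfrac12Q(z|\theta),\qquad\frac{R(E_{z\theta}|\theta')}{R(E_{z\theta}|\theta)}\le\frac{Q(z|\theta')}{5Q(z|\theta)},$$

*and such that*

$$\sum_{(z,\theta):\,E_{z\theta}\ne X_\theta}\frac{Q(z|\theta)}{R(E_{z\theta}|\theta)}\le0.1.$$

*Then $R$ dominates $Q$.*

*Proof.* Write $R_\theta[\cdot]$ for expectation. Take numbers $c_{z\theta}\in[0,1]$. If $E_{z\theta}\ne X_\theta$, let

$$\phi_{z\theta}=c_{z\theta}Q(z|\theta)\,\mathbf 1_{E_{z\theta}}/R(E_{z\theta}|\theta).$$

Let $H$ be one minus the sum of these functions, so that $0.9\le H\le1$. For the other pairs, let

$$\phi_{z\theta}=c_{z\theta}Q(z|\theta)\,H\mathbf 1_{X_\theta}/R_\theta[H\mathbf 1_{X_\theta}].$$

Put $g_z=H\mathbf 1_{f^{-1}(z)}+\sum_\theta\phi_{z\theta}\ge0$. Then

$$R_\theta[g_z]=\big(c_{z\theta}+\xi_{z\theta}(c)\big)Q(z|\theta),$$

where $\xi$ is continuous and $0\le\xi_{z\theta}\le\frac12+\frac{2}{4.5}<1$. Brouwer's theorem gives $c=\mathbf 1-\xi(c)$. For this $c$, we have $R_\theta[g_z]=Q(z|\theta)$.

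It remains to show that $\sum_zg_z=1$. By construction, $\sum_zg_z=1+\sum_\theta a_\theta H\mathbf 1_{X_\theta}$ for some constants $a_\theta$. Taking expectations gives $\sum_\theta a_\theta R_{\theta'}[H\mathbf 1_{X_\theta}]=0$ for every $\theta'$. This system is strictly diagonally dominant, so $a=0$. □

To finish the proof, take $\eta<\min\{\gamma,\varepsilon\beta\}/2$ and the experiment $Q$ of Lemma 6. Let $R\in\mathcal J(\mathbf P^n)$, and let $E_{z\theta}$ be the event of Lemma 5 for the label of $z$. We check the three conditions of Lemma 7 for large $t$.

A profile $q$ outside $\bigcup_\theta X_\theta$ has probability at most $e^{-nI_\theta(q)}\le e^{-t(w_\theta+\varepsilon\beta)}$, where $w$ labels $f(q)$. This gives the first condition. The second holds because $\gamma>2\eta$. The sum in the third is at most $\mathrm{poly}(t)e^{-t\gamma}$.

So $R$ dominates $Q$. By Lemma 1, we may replace $Q$ by a garbling of it that lies in $\mathcal J(\mathbf P^t)$. □

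### A.3 Proof of Theorem 4, part 2

Let $a=8^{-4M}/3$, $b=(a/2^{M+2})^2$ and $n=Mt$. In states $0,1,2,3$, source 1 shows a star with probabilities $(a,ab,2a,3a)$. Source 2 shows a one, rather than a zero, with probabilities $(\frac12,\frac13,1-b,b)$. Give any further states other distinct interior probabilities.

Let $E$ be the event that the first dataset has at least $t/4$ stars among its $n$ observations. In each of the four states its probability is at most $2^n(3a)^{t/4}=4^{-n}$. Let $y^2$ be the sample of $n$ ones and $y^3$ the sample of $n$ zeros. For $i\in\{2,3\}$, the sample $y^i$ has probability at least $3^{-n}\ge2\cdot4^{-n}$ in states $0,1,i$.

Define $R^i\in\mathcal J(\mathbf P^n)$ as follows in states $0,1,i$, and arbitrarily in the other states. On $E$, the second dataset is $y^i$. Off $E$, it is drawn independently of the first, from the law that restores its marginal. That law is within a factor of two of the marginal.

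Comparing state $0$ with state $1$ off $E$, and with state $i$ on $E$, we obtain for every signal $x$

$$R^i(x|0)\le2^{n+2}b^{-t/4}R^i(x|1)+2^nR^i(x|i).\tag{7}$$

Garblings preserve this inequality. So a $Q\in\mathcal J(\mathbf P^t)$ dominated by both $R^2$ and $R^3$ satisfies (7) for $i=2$ and for $i=3$.

Some signal $x$ of $Q$, consisting of $t$ stars and a sample $y$, has $Q(x|0)\ge(a/2)^t$. It has $Q(x|1)\le b^t$. As $y$ contains at least $t/2$ zeros or at least $t/2$ ones, $Q(x|i)\le b^{t/2}$ for some $i\in\{2,3\}$. Then (7) gives

$$(a/2)^t\le5\cdot2^{Mt}b^{t/2}=5(a/4)^t,$$

which is false for $t\ge3$. □

### A.4 Proof of Theorem 5

Number the states $1,\dots,d$, and let $e_1$ be the first unit vector.

**Part 1.** Let $\mathcal V$ be the set of vectors $v$ with $v_1=0$, $v_2=1$, and all other coordinates powers of two in $[1/(2\Lambda+2),\Lambda+1]$. Then $|\mathcal V|=O_d((1+\log\Lambda)^{d-2})$.

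For $v\in\mathcal V$, let $P_j^v$ be the two-state experiment with rows $P_j(\cdot|1)$ and $\min_{\theta\ge2}P_j(\cdot|\theta)/v_\theta$. Complete the second row with a new signal that has probability zero in the first. A family of vectors $ae_1+bv$ with $a>0$ fits $P_j$ exactly when the pairs $(a,b)$ fit $P_j^v$.

Two-state experiments have a Blackwell supremum [Bertschinger and Rauh, 2014, Proposition 16]. Take the likelihood pairs $(a,b)$ with $a>0$ in the supremum of the $P_j^v$, and let $F_v$ be the family of the corresponding vectors $ae_1+bv$. It fits every source. Let $\beta_vv$ be the largest multiple of $v$ that fits every source. Scale each $F_v$ and each $\beta_vv$ by $1/(2|\mathcal V|)$ and take the union. Lemma 1 gives $Q\in\mathcal J(\mathbf P)$ such that, in every decision problem,

$$2|\mathcal V|\,L(Q)\ge\sum_v\Big(\psi(\beta_vv)+\sum_{x\in F_v}\psi(x)\Big).\tag{8}$$

Now fix a decision problem and an optimal family of nonzero vectors. Replace each vector $x$ by

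$$\frac{x+\|x\|_1\mathbf 1/\Lambda}{d+1}.$$

The bound on likelihood ratios implies that the family still fits. Its coordinates are now positive, with ratios at most $\Lambda+1$. Round coordinates $3,\dots,d$ down, by a factor of at most two, so that every vector has the form $ae_1+bv$ with $v\in\mathcal V$. The total loss is still at least $L(\mathbf P)/(2d+2)$.

Consider the vectors associated with one $v$. Write $\psi(ae_1+bv)=\varphi(a,b)+b\psi(v)$. The function $\varphi$ is concave, homogeneous and zero on both axes. Completed with revealing signals, the pairs $(a,b)$ dominate all the $P_j^v$, and hence their supremum. So their values of $\varphi$ sum to at most $\sum_{x\in F_v}\psi(x)$. Their coefficients $b$ sum to at most $\beta_v$. With (8), this gives

$$L(\mathbf P)\le4(d+1)|\mathcal V|\,L(Q).$$

**Part 2.** Fix a positive integer $r$. Let $i$ range over the vectors of $d-1$ nonnegative integers that sum to $r$. Their number $N$ is of order $r^{d-2}$. Put $M=N^3$ and

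$$x^i=\tfrac1N\big(M^{-i_1},\dots,M^{-i_{d-1}},1\big),\qquad\psi_i(x)=\min_\theta x_\theta/x^i_\theta.$$

Source 1 has a signal with likelihood vector $x^i$ for each $i$. Source 2 has one signal with likelihood vector $\mathbf 1/N$. Both otherwise reveal the state. Each $x^i$ fits both sources, so the robust loss in problem $\psi_i$ is at least $1$.

Let $\varphi(x)=N\min\{M^rx_1,\dots,M^rx_{d-1},x_d\}$. It is at least every $\psi_i$, so

$$\sum_i\psi_i\le\varphi+\sum_{\{i,i'\}}\min\{\psi_i,\psi_{i'}\},$$

where the last sum runs over pairs of distinct indices. Source 2 has loss $1$ in problem $\varphi$. Since $\psi_i(x^{i'})\le1/M$ for $i\ne i'$, source 1 has loss at most $N/M$ in each pair problem. These losses total at most $3/2$.

To bound the likelihood ratios, replace each source's signal by a uniform one with probability $\epsilon=1/(4dM^{r+1})$. Each $x^i$ still fits. There are at most $N^2$ functions on the right side, each $NM^r$-Lipschitz in $\|\cdot\|_1$. So the total rises by at most $2d\epsilon N^3M^r=1/2$.

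Any joint experiment $Q$ dominates both sources, so its losses in the problems $\psi_i$ sum to at most $2$. One of them is at most $2/N$, which forces a factor of at least $N/2$. The likelihood ratios are at most $(N+d)/\epsilon=e^{O_d(r\log r)}$. Taking $r$ of order $\log\Lambda/\log\log\Lambda$ completes the proof. □
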